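# The converse transfer theorem and a critical index for fractional Poisson random sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an array with independent and identically distributed entries in each row, and independent counts $N_n$ such that $N_n/k_n$ converges in law to a nonzero variable $U$. By the transfer theorem, convergence of the sums of $k_n$ terms implies convergence of the sums of $N_n$ terms. We show that the converse depends on the critical points of $L(z)=E(e^{-zU})$ in the open right half-plane. If there is one, the converse is false. If there is none, it is true whenever $E(\sqrt U)<\infty$, and also, with no condition on $U$, for random vectors whose limit is not carried by a line through the origin. For fractional Poisson counts of index $\kappa\in(0,1]$, we prove that the converse holds exactly when $\kappa\le\kappa_*$ or $\kappa=1$, for a constant $\kappa_*\in(2/3,7/10)$. We also characterize the counts $N$ with $E(\sqrt N)<\infty$ for which the law of a random sum determines the law of its real summands.

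## 1 Introduction

Limit theorems for random sums explain why mixtures of classical laws occur in insurance, queueing and finance. The basic result concerns the following scheme. For each $n$, let $W_{n,1},W_{n,2},\dots$ be i.i.d. random vectors in $\mathbb R^d$, independent of a count $N_n$, and put $S_{n,k}=W_{n,1}+\dots+W_{n,k}$. Given integers $k_n\to\infty$, consider three statements.

- **(A)** $S_{n,k_n}$ converges in distribution.
- **(B)** $N_n/k_n\overset d\to U$, where $P(U>0)>0$.
- **(C)** $S_{n,N_n}$ converges in distribution to some $Y$.

The limit in (A) is infinitely divisible. We write its characteristic function as $e^{-\psi}$ and call $\psi$ its *exponent*. The transfer theorem of Gnedenko and Fahim (1969) states that (A) and (B) imply (C), with

$$\varphi_Y(\xi)=L(\psi(\xi)),\qquad L(z)=E(e^{-zU}).\tag{1}$$

Does any pair of these statements imply the third? Szász and Freyer (1971) obtained (B) from (A) and (C) when $\psi\not\equiv0$; see Finkelstein et al. (1994) for a multivariate version. The remaining implication, from (B) and (C) to (A), is what we call the *converse transfer theorem*. When it holds, the classical conditions for convergence of non-random sums are necessary and sufficient for random sums too.

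The question goes back to Szász and Freyer (1971) and Szász (1972); see also Gnedenko and Korolev (1996). A compactness argument reduces it to asking whether (1) determines $\psi$. This is clear for nonnegative or symmetric summands, since $L$ is strictly decreasing on $[0,\infty)$. General inverse theorems, such as those of Korolev and Zeifman (2014), are stated in terms of the set of all representations of the limit, and give convergence once identifiability is known. We are not aware of an earlier counterexample to the converse, or of a criterion for its validity.

Our starting point is the fractional Poisson (FP) sum of Oliveira, Barreto-Souza and Silva (2021). Its mixing variable is Mittag-Leffler with index $\kappa$, and for centered summands of finite variance they obtained the Normal-Mittag-Leffler (NML) limit. They pointed out that the family joins geometric summation ($\kappa\to0$) to Poisson summation ($\kappa=1$). At these two ends $L(z)$ equals $1/(1+z)$ and $e^{-z}$, and (1) can be solved for $\psi$. One might therefore expect the converse to hold throughout the family. It does not.

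Our first main result is Theorem 2.4. For real summands and $E(\sqrt U)<\infty$, it says that

$$\text{the converse transfer theorem holds}\iff L'(z)\ne0\ \text{ whenever }\operatorname{Re}z>0 .$$

In dimension $d\ge2$ the same equivalence holds for every $U$, for limits not carried by a line through the origin. Our second main result, Theorem 3.1, shows that the converse fails for FP sums exactly on an interval $\kappa_*<\kappa<1$, where $2/3<\kappa_*<7/10$.

The method also applies to *decompounding*, the recovery of the summand law from the law of one random sum (Buchmann and Grübel, 2003; Bøgsted and Pitts, 2010). In that setting a non-vanishing derivative has been used as a sufficient condition for inversion; see Belomestny et al. (2024). We show that it is also necessary.

Section 2 proves the general criterion, Section 3 treats FP sums, and Section 4 deals with decompounding.

## 2 The converse transfer theorem: Criterion and counterexamples

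Let $\mathbb H=\{z:\operatorname{Re}z>0\}$. The function $L$ is analytic in $\mathbb H$ and continuous on its closure. By a *critical point* we mean a zero of $L'$ in $\mathbb H$. Standard facts on infinitely divisible laws are taken from Sato (1999).

### 2.1 Reduction to a uniqueness problem

The following reduction is essentially that of Szász (1972). We include a short proof.

**Proposition 2.1.** *If* (B) *and* (C) *hold, then $\{S_{n,k_n}\}$ is tight. Each of its limit points is infinitely divisible, with an exponent satisfying* (1).

*Proof.* Let $\chi_n$ be the characteristic function of $W_{n,1}$, and put $z_n(\xi)=k_n(1-\chi_n(\xi))$. By (B), along any subsequence,

$$a_n\to z,\quad |1-a_n/k_n|\le1\quad\Longrightarrow\quad E\{(1-a_n/k_n)^{N_n}\}\to L(z).\tag{2}$$

We have $|L|<1$ in $\mathbb H$, and $L(it)=1$ only for a discrete set of real $t$. So for every small $r>0$ there is $\varepsilon>0$ with $|1-L|>\varepsilon$ on $\{|z|=r,\ \operatorname{Re}z\ge0\}$. Choose $\delta$ such that $|1-\varphi_Y(\xi)|\le\varepsilon$ for $|\xi|\le\delta$.

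The characteristic functions in (C) converge uniformly on this ball. By (2) and compactness, $|z_n|$ does not take the value $r$ there when $n$ is large. Since $z_n$ is continuous and $z_n(0)=0$,

$$|1-\chi_n(\xi)^{k_n}|\le|z_n(\xi)|<r,\qquad|\xi|\le\delta .$$

As $r$ is arbitrarily small, tightness follows. A subsequential limit is infinitely divisible, and $z_n$ converges to its exponent along that subsequence. Now (2) gives (1). ∎

### 2.2 Critical points and non-uniqueness

Two different characteristic functions can have the same square (Feller, 1971, Section XV.2a). The next result produces this phenomenon at an arbitrary point of the unit disc.

**Proposition 2.2.** *Let $G$ be a nonconstant probability generating function with $G'(w_0)=0$ for some $|w_0|<1$. For each $d\ge1$, there are two different laws on $\mathbb R^d$ whose characteristic functions satisfy $G(\chi_1)=G(\chi_2)$. Both have all moments and a nonzero absolutely continuous part.*

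*Proof.* Near $w_0$, write $G(w)=G(w_0)+h(w)^k$, where $k\ge2$, $h$ is conformal and $h(w_0)=0$. Put $\zeta=e^{2\pi i/k}$ and $e_1=(1,0,\dots,0)$, and fix $p\in(|w_0|,1)$. The number $w_0/p$ is the average of two numbers of modulus one. Hence there is a two-point law $\mu_0$ whose characteristic function satisfies $p\chi_0(e_1)=w_0$.

Take smooth functions $\alpha$ and $\beta$ on $\mathbb R^d$. Let $\alpha$ be supported in $\{|t|<2\}$ and equal to $1$ on $\{|t|\le1\}$, and let $\beta\not\equiv0$ be supported in $\{|t|<1\}$. For small $\delta>0$ and $j=1,2$, define

$$r_{j,\delta}(t)=\alpha(t)\{w_0-p\chi_0(e_1+\delta t)\}+h^{-1}\big(\delta\zeta^j\beta(t)\big)-w_0 .$$

The functions $r_{j,\delta}/\delta$ have a common compact support, and their derivatives of each order are bounded uniformly in $\delta$. Therefore

$$r_{j,\delta}(t)=\int e^{it\cdot x}q_{j,\delta}(x)\,dx,\qquad|q_{j,\delta}|\le\delta q,$$

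where $q$ is a fixed bounded function that decreases faster than every power.

Convolve $x\mapsto\sup_{|y|\ge|x|-1}q(y)$ with a Schwartz probability density whose characteristic function is supported in the unit ball, and normalize. This gives a probability density $\omega$ with all moments, such that $q\le C\omega$ and its characteristic function $\widehat\omega$ is supported in the unit ball.

Choose $\delta<1/4$ so small that $2C\delta\le1-p$. Then

$$p\mu_0(dx)+\delta^d\Big\{(1-p)\omega(\delta x)+2\operatorname{Re}\big(e^{-ix_1}q_{j,\delta}(\delta x)\big)\Big\}dx$$

is a positive measure. Its Fourier transform is

$$\chi_j(\xi)=p\chi_0(\xi)+(1-p)\widehat\omega(\xi/\delta)+r_{j,\delta}\Big(\frac{\xi-e_1}\delta\Big)+\overline{r_{j,\delta}\Big(\frac{-\xi-e_1}\delta\Big)} .$$

The last three terms have disjoint supports, and $\chi_j(0)=1$.

For $|t|\le1$ we get $\chi_j(e_1+\delta t)=h^{-1}(\delta\zeta^j\beta(t))$. Thus $\chi_1\ne\chi_2$, whereas

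$$G\big(\chi_j(e_1+\delta t)\big)=G(w_0)+\delta^k\beta(t)^k$$

does not depend on $j$. Conjugation gives the same equality on the ball of radius $\delta$ about $-e_1$. Outside these two balls, $\chi_1=\chi_2$. ∎

### 2.3 Uniqueness and the criterion

In the absence of critical points, $L$ is locally one-to-one in $\mathbb H$, so equality of two solutions of (1) spreads from any point where their common value lies in $\mathbb H$. The difficulty is to find a first such point. Exponents start at the boundary point $0$, near which $L$ need not be one-to-one if $E(U)=\infty$. We overcome this by a positivity argument.

We shall need at least one of the following conditions:

- **(a)** $Y$ is not concentrated on a line through the origin;
- **(b)** $E(\sqrt U)<\infty$;
- **(c)** $L$ is one-to-one on $\mathbb H\cap\{|z|<r\}$ for some $r>0$.

**Proposition 2.3.** *Let $\psi_1,\psi_2$ be exponents on $\mathbb R^d$ with $L(\psi_1)=L(\psi_2)=\varphi_Y$. Suppose that no value of $\psi_1$ is a critical point of $L$, and that* (a), (b) *or* (c) *holds. Then $\psi_1=\psi_2$.*

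*Proof.* Let $X_j$ be the Lévy process with exponent $\psi_j$, independent of $U$. Then $X_j(U)\overset d=Y$.

*Step 1: degenerate directions.* Suppose that $v\cdot X_1(u)=au$ for some $v\ne0$, where we may take $a\ge0$. Then $v\cdot X_2(U)\ge0$ almost surely. Hence $v\cdot X_2(u)\ge0$ almost surely for some $u>0$, and $v\cdot X_2$ is a subordinator. Its Laplace exponent $\phi$ satisfies $L(\phi(s))=L(as)$ for $s\ge0$, so $v\cdot X_2(u)=au$ as well. The same argument applies with the indices exchanged.

If $a\ne0$, evaluate $\varphi_Y$ at $\xi+tv$ to obtain

$$E\big(e^{-U\psi_1(\xi)}e^{iatU}\big)=E\big(e^{-U\psi_2(\xi)}e^{iatU}\big),\qquad t\in\mathbb R .$$

Uniqueness of Fourier transforms gives $e^{-u\psi_1(\xi)}=e^{-u\psi_2(\xi)}$ for all $u$ in the support of $U$. Taking one such $u>0$ and using continuity in $\xi$, we get $\psi_1=\psi_2$.

If $a=0$, both processes and $Y$ live on $v^\perp$, and we pass to that subspace. After repeating this, we may assume that $d\ge1$ and that neither $X_j(1)$ is concentrated on an affine hyperplane. Under (a), the remaining dimension is at least $2$. There are now $c,\delta>0$ such that

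$$\operatorname{Re}\psi_j(\xi)\ge c|\xi|^2,\qquad|\xi|\le\delta,\quad j=1,2.\tag{3}$$

*Step 2: the exponents agree at some $\xi$ with $0<|\xi|<\delta$.* This is immediate under (c). Otherwise define, for such $\xi$,

$$D(\xi)=E\Big(U\int_0^1\exp\big\{-U[s\psi_1(\xi)+(1-s)\psi_2(\xi)]\big\}\,ds\Big).$$

Integration in $s$ gives

$$(\psi_2-\psi_1)D=L(\psi_1)-L(\psi_2)=0.\tag{4}$$

For fixed $U=u$ and $s$, the exponential in $D$ is the characteristic function of a probability law $\mu_{u,s}$. Choose a continuous function $K$, supported in $\{|\xi|<\delta\}$, whose Fourier transform $\widehat K$ is strictly positive. For example, multiply the convolution square of a small even bump function by a Gaussian. We have

$$E\Big(U\int_{|\xi|<\delta}e^{-cU|\xi|^2}d\xi\Big)\le C\,E\big(U\min(1,U^{-d/2})\big).$$

This is finite for every $U$ when $d\ge2$, and under (b) when $d=1$. By (3) and Fubini's theorem,

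$$\int K(\xi)D(\xi)\,d\xi=E\Big(U\int_0^1\!\!\int\widehat K\,d\mu_{U,s}\,ds\Big)>0 .$$

So $D(\xi)\ne0$ for some $0<|\xi|<\delta$, and (4) proves the claim.

*Step 3: continuation.* The set $Z_j=\{\operatorname{Re}\psi_j=0\}$ is a closed subgroup of $\mathbb R^d$, and it is discrete by (3). On $\Omega=\mathbb R^d\setminus(Z_1\cup Z_2)$, both exponents take values in $\mathbb H$. The set $\{\xi\in\Omega:\psi_1(\xi)=\psi_2(\xi)\}$ is closed in $\Omega$. It is also open, because $L$ is one-to-one near each $\psi_1(\xi)$. If $d\ge2$, then $\Omega$ is connected and dense, and Step 2 completes the proof.

If $d=1$, let $\xi_0\le\infty$ be the first positive point of $Z_1\cup Z_2$. Step 2 and the relation $\psi_j(-\xi)=\overline{\psi_j(\xi)}$ show that the exponents agree on $(-\xi_0,\xi_0)$. If $\xi_0<\infty$, then by continuity it belongs to both $Z_1$ and $Z_2$. Thus $e^{i\xi_0X_j(1)}$ is almost surely constant, and

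$$e^{-\psi_j(\xi+\xi_0)}=e^{-\psi_j(\xi_0)}e^{-\psi_j(\xi)} .$$

The equality therefore extends to all of $\mathbb R$. ∎

**Theorem 2.4.** *Let the counts $N_n$ satisfy* (B).

(i) *If $L$ has a critical point, then in every dimension there is an array for which* (C) *holds, with $Y$ not concentrated on any hyperplane, and* (A) *fails.*

(ii) *If $L$ has no critical point, then* (C) *implies* (A) *whenever* (a), (b) *or* (c) *holds.*

*In particular, if $E(\sqrt U)<\infty$, the converse transfer theorem holds in any given dimension if and only if $L'$ has no zero in $\mathbb H$.*

*Proof.* (i) Let $z_0$ be a critical point and take $\lambda>|z_0|^2/(2\operatorname{Re}z_0)$. The function $G(w)=L(\lambda(1-w))$ generates a mixed Poisson law. Its derivative vanishes at $w_0=1-z_0/\lambda$, and $|w_0|<1$.

Proposition 2.2 gives two different compound Poisson exponents $\psi_j=\lambda(1-\chi_j)$ with $L(\psi_1)=L(\psi_2)$. This common mixture has a nonzero absolutely continuous part. Give $W_{n,1}$ the exponent $\psi_1/k_n$ for odd $n$, and $\psi_2/k_n$ for even $n$. Then (C) holds by (B), while $S_{n,k_n}$ alternates between two laws.

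(ii) By Propositions 2.1 and 2.3, the sequence $S_{n,k_n}$ is tight and has a single limit point. ∎

**Corollary 2.5.** *The converse transfer theorem holds whenever $U$ is self-decomposable. No moment condition is needed.*

*Proof.* Here $L=e^{-\phi}$, where $\phi(z)=az+\int_0^\infty(1-e^{-zu})k(u)u^{-1}du$, with $a\ge0$ and $k$ nonincreasing. The function

$$z\phi'(z)=az+\int_0^\infty(1-e^{-zu})\,(-dk(u))$$

has positive real part in $\mathbb H$, so $L$ has no critical point. Moreover, $t\mapsto\phi(e^t)$ has a derivative with positive real part on a convex strip. It is therefore one-to-one, by the Noshiro–Warschawski criterion. Since $|\phi|<\pi$ near $0$, condition (c) holds. ∎

**Remark 1.** Corollary 2.5 covers the gamma, generalized inverse Gaussian, lognormal and positive stable mixing laws. In contrast, the converse fails if $U$ takes the values $1$ and $2$ with equal probabilities, since then $L'(\log2+i\pi)=0$.

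**Remark 2.** We do not know whether the side conditions in Theorem 2.4(ii) can be dropped altogether. The undecided case is that of a one-dimensional limit when $E(\sqrt U)=\infty$ and $L$ has no critical point but is not one-to-one in any half-disc at the origin.

## 3 Fractional Poisson random sum and its critical index

### 3.1 The critical index

Let $\mathcal E_\kappa(w)=\sum_{n\ge0}w^n/\Gamma(1+\kappa n)$, where $0<\kappa\le1$. By Pollard (1948), $\mathcal E_\kappa(w)=E(e^{wU_\kappa})$ for a positive variable $U_\kappa$, which has the Mittag-Leffler law.

The law $\mathrm{FP}(\nu,\kappa)$ has generating function $\mathcal E_\kappa(\nu(w-1))$. It is mixed Poisson with intensity $\nu U_\kappa$ (Meerschaert et al., 2011; Oliveira et al., 2021). Hence counts $N_n\sim\mathrm{FP}(k_n,\kappa)$ satisfy (B) and (b), with $L(z)=\mathcal E_\kappa(-z)$.

**Theorem 3.1.** *There is a constant $\kappa_*\in(2/3,\,7/10)$ such that, for $0<\kappa\le1$, the function $\mathcal E_\kappa'$ has a zero with negative real part if and only if $\kappa_*<\kappa<1$. Consequently, for $N_n\sim\mathrm{FP}(k_n,\kappa)$ and any $d\ge1$, the converse transfer theorem holds if and only if $\kappa\le\kappa_*$ or $\kappa=1$.*

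**Remark 3.** Real exponents never meet a critical point, so Propositions 2.1 and 2.3 apply to them for every $\kappa$. In particular, the FP sums of an arbitrary array converge to the NML law, whose characteristic function is $\mathcal E_\kappa(-\xi^2/2)$, if and only if $S_{n,k_n}\overset d\to N(0,1)$.

The large zeros of Mittag-Leffler functions are well understood; see Popov and Sedletskii (2013). Here we must also control the small ones as $\kappa$ varies. We shall prove that zeros of $\mathcal E_\kappa'$ cross the imaginary axis in one direction only.

### 3.2 Zeros on the imaginary axis

We start from Hankel's formula (Gorenflo et al., 2014),

$$\kappa\,\mathcal E_\kappa'(w)=\frac1{2\pi i}\int_{\mathrm{Ha}}\frac{e^s}{s^\kappa-w}\,ds,\tag{5}$$

where the contour surrounds the negative half-line and the disc $|s|\le|w|^{1/\kappa}$.

Throughout this subsection $1/2<\kappa<1$. For $0<\arg x<\pi$, the usual collapse of the contour onto the negative half-line leaves one residue and gives

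$$\kappa^2x^{\kappa-1}\mathcal E_\kappa'(x^\kappa)=e^x+Q(\kappa,x),\qquad Q(\kappa,x)=\frac1x\int_0^\infty e^{-v}\ell_\kappa(v/x)\,dv,\tag{6}$$

where

$$\ell_\kappa(r)=\frac{\kappa\sin\pi\kappa}{\pi}\,\frac{r^\kappa}{1-2r^\kappa\cos\pi\kappa+r^{2\kappa}} .$$

Since $\mathcal E_\kappa'(0)\ne0$ and zeros come in conjugate pairs, it suffices to study $w=iR^\kappa$ with $R>0$. This corresponds to

$$x=Re^{i\eta},\qquad\eta=\frac\pi{2\kappa}\in(\pi/2,\pi).$$

Let $V$ be gamma distributed with shape $1+\kappa$ and scale $1$, and put

$$\tau=(V/R)^\kappa,\qquad c=-\cos\pi\kappa\in(0,1),\qquad m(\tau)=\frac1{1-\tau^2-2ic\tau},\qquad M=E(m(\tau)).$$

On our ray,

$$Q=b_\kappa x^{-1-\kappa}M,\qquad b_\kappa=\kappa^2/\Gamma(1-\kappa).$$

The argument of $m(\tau)$ increases from $0$ to $\pi$ with $\tau$, so $0<\arg M<\pi$. We may therefore write $e^x/Q=\varrho e^{i\Theta}$, with

$$\varrho=\frac{R^{1+\kappa}e^{R\cos\eta}}{b_\kappa|M|},\qquad\Theta=R\sin\eta+\eta+\frac\pi2-\arg M.\tag{7}$$

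Thus $iR^\kappa$ is a zero exactly when $\varrho=1$ and $\Theta$ is an odd multiple of $\pi$.

**Proposition 3.2.** (i) *If $R\ge1$, then $\operatorname{Re}M>0$ and*

$$\operatorname{Re}M\ge1-A\,E(\tau^2),\qquad A=\begin{cases}1,&\kappa\le2/3,\\5/4,&2/3<\kappa\le3/4,\\3,&\kappa>3/4.\end{cases}$$

(ii) *The quantity $\Lambda=x-x\,\partial_xQ/Q$ satisfies $R\,\partial_R\Theta=\operatorname{Im}\Lambda\ge R\sin\eta$.*

*Proof.* (i) We have

$$\operatorname{Re}m(\tau)=\frac{1-\tau^2}{(1-\tau^2)^2+4c^2\tau^2},\qquad\operatorname{Re}m(1/\tau)=-\tau^2\operatorname{Re}m(\tau).$$

Folding the defining integral at $\tau=1$ gives, for any value $c>0$,

$$\operatorname{Re}M=\frac{R^{1+\kappa}}{\Gamma(1+\kappa)}\int_0^1t^\kappa\big(e^{-Rt}-t^{-2}e^{-R/t}\big)\operatorname{Re}m(t^\kappa)\,dt .$$

The bracket is positive for $R\ge1$, because $1/t-t>2\log(1/t)$. Hence $\operatorname{Re}M$ is positive. It also decreases if $c$ is increased while the law of $\tau$ is kept fixed.

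In the three cases, increase $c$ to $1/2$, $1/\sqrt2$ and $1$, respectively. Then apply, with $u=\tau^2$, the elementary inequalities

$$\frac{1-u}{1-u+u^2}\ge1-u,\qquad\frac{1-u}{1+u^2}\ge1-\frac54u,\qquad\frac{1-u}{(1+u)^2}\ge1-3u .$$

(ii) The equality follows from $\Theta=\operatorname{Im}(x-\log Q)$. Substituting $v=Rt$ in (6) and differentiating in $R$ gives $\Lambda=x+E(Vm)/M$. If $(\widetilde V,\widetilde m)$ is an independent copy of $(V,m(\tau))$, then

$$\operatorname{Im}\{E(Vm)\overline M\}=\tfrac12E\big\{(V-\widetilde V)\,|m\widetilde m|\sin(\arg m-\arg\widetilde m)\big\}\ge0,$$

since $\arg m$ increases with $V$ and lies in $(0,\pi)$. ∎

**Proposition 3.3.** *At any zero $iR^\kappa$ of $\mathcal E_\kappa'$, we have $\Theta\ge3\pi$. If $\Theta\ge3\pi$ and $\kappa\le2/3$, then $\varrho<1$. In particular, there are no imaginary zeros for $1/2<\kappa\le2/3$.*

*Proof.* From $\sin t>t-t^3/6$ and the moments of $U_\kappa$, for $y>0$,

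$$\operatorname{Im}\mathcal E_\kappa'(iy)=E\{U_\kappa\sin(yU_\kappa)\}>\frac y\kappa\Big\{\frac1{\Gamma(2\kappa)}-\frac{y^2}{\Gamma(4\kappa)}\Big\}.$$

Let $\Psi$ be the digamma function. Since $\Psi(t)-\log t$ increases and $\int_1^2\Psi(t)\,dt=0$,

$$\log\frac{\Gamma(4\kappa)}{\Gamma(2\kappa)}=2\kappa\int_1^2\Psi(2\kappa t)\,dt\ge2\kappa\log(2\kappa).$$

Taking $y=R^\kappa$, we see that there is no zero with $R\le2\kappa$.

For $R>2\kappa=\pi/\eta$, the inequality $\sin\eta\ge\eta(\pi-\eta)/\pi$ gives $R\sin\eta>\pi-\eta$. Also $\arg M<\pi/2$, by Proposition 3.2(i). Thus $\Theta>\pi$, and a zero must have $\Theta\ge3\pi$.

By (7), $\Theta\ge3\pi$ implies $R>(5\pi/2-\eta)/\sin\eta$. This bound always exceeds $4$, and it increases for $\eta\in[2\pi/3,\pi)$. Evaluating it at $2\pi/3$ and $3\pi/4$ gives

$$\Theta\ge3\pi\quad\Longrightarrow\quad R>4;\qquad R>6.6\ \text{ if }\kappa\le\tfrac34;\qquad R>7.77\ \text{ if }\kappa\le\tfrac23.\tag{8}$$

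Now let $\kappa\le2/3$, so that $\cos\eta\le-1/\sqrt2$. By Proposition 3.2(i), $\varrho<1$ will follow from

$$\frac{\Gamma(1-\kappa)}{\kappa^2}R^{1+\kappa}e^{-R/\sqrt2}+\frac{\Gamma(1+3\kappa)}{\Gamma(1+\kappa)}R^{-2\kappa}<1,$$

whose second term is $E(\tau^2)$. Both terms decrease in $R$ for $R\ge7.77$. Both are log-convex in $\kappa$; for the second this follows from

$$9\Psi'(1+3\kappa)-\Psi'(1+\kappa)=\sum_{n\ge1}\Big\{\frac9{(n+3\kappa)^2}-\frac1{(n+\kappa)^2}\Big\}>0 .$$

So it suffices to check $R=7.77$ with $\kappa=1/2$ and $\kappa=2/3$. The two sums are less than $0.64+0.20$ and $0.76+0.15$, respectively. ∎

**Proposition 3.4.** *Let $2/3<\kappa<1$. Every imaginary zero of $\mathcal E_\kappa'$ is simple, and it crosses the axis from right to left with nonzero speed as $\kappa$ increases. Such a zero exists for some $\kappa\in(2/3,7/10)$.*

*Proof.* *Step 1: bounds at a zero.* Since $c\ge1/2$, we have $|m|\le2/\sqrt3$. Also

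$$b_\kappa=\frac{\kappa^2(1-\kappa)}{\Gamma(2-\kappa)}\le\frac{4/27}{0.885}.$$

Therefore

$$b_\kappa|M|<0.195.\tag{9}$$

By Jensen's inequality, $E(\tau^2)\le\{(1+\kappa)(2+\kappa)/R^2\}^\kappa$. If $\kappa\le3/4$ and $\Theta\ge3\pi$, then (8) gives

$$A\,E(\tau^2)\le\tfrac54\,(4.8125/6.6^2)^{2/3}<0.3 .$$

If $\kappa>3/4$, then at a zero (7) and (9) give $R^{7/4}e^{-R/2}<0.195$. The left side exceeds $0.2$ on $[4,11.8]$. Hence $R>11.8$, and

$$A\,E(\tau^2)\le3\,(6/11.8^2)^{3/4}<0.3 .$$

We conclude that

$$R>6.6,\qquad\operatorname{Re}M>0.7\tag{10}$$

at every zero, and also whenever $\kappa\le3/4$ and $\Theta\ge3\pi$.

*Step 2: the direction of crossing.* At a zero of (6),

$$x\,\partial_x(e^x+Q)=-Q\Lambda\ne0 .$$

So the zero is simple and continues to a smooth branch $x(\kappa)$, with $d\log x/d\kappa=\partial_\kappa Q/(Q\Lambda)$.

With $\lambda_\pm=\kappa(\log r\pm i\pi)$, we can write

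$$\ell_\kappa(r)=\frac{\kappa\sin\pi\kappa}{4\pi\sinh(\lambda_+/2)\sinh(\lambda_-/2)} .$$

Consequently

$$\kappa\,\partial_\kappa\log\ell_\kappa=1+\pi\kappa\cot\pi\kappa-B,\qquad B=\sum_\pm\frac{\lambda_\pm}2\coth\frac{\lambda_\pm}2 .$$

For the zero $w=x^\kappa$, with $B$ evaluated at $r=V/x$, we obtain

$$\frac{d\arg w}{d\kappa}=\eta+\operatorname{Im}\frac{1+\pi\kappa\cot\pi\kappa-E(mB)/M}{\Lambda}.$$

The real number $1+\pi\kappa\cot\pi\kappa$ is negative for $\kappa\ge2/3$. Since $\operatorname{Im}\Lambda>0$, its contribution is positive. Proposition 3.2(ii), the bound $|m|\le2/\sqrt3$ and (10) now give

$$\frac{d\arg w}{d\kappa}\ge\eta-\frac{1.65\,E|B|}{R\sin\eta}.\tag{11}$$

To estimate $B$, put $t=\log\tau$ and $\theta=\pi(\kappa-1/2)\in(0,\pi/2)$. Then $\lambda_+=t+i\theta$ and $\lambda_-=t-i(\pi+\theta)$. We use the identity

$$\Big|\coth\frac{t+i\gamma}2\Big|^2=\frac{\cosh t+\cos\gamma}{\cosh t-\cos\gamma}.$$

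For $\lambda_-$ this is at most $1$. For $\lambda_+$, the inequality $\cosh t-\cos\theta\ge\frac12(t^2+\theta^2)\cos\theta$ gives

$$\Big|\frac{\lambda_+}2\coth\frac{\lambda_+}2\Big|^2\le1+\frac{|\lambda_+|^2}4 .$$

Hence

$$|B|\le|t|+\frac{3\pi}4+\sqrt{1+\frac{\pi^2}{16}}<|t|+3.63 .$$

Since $|\log u|\le u-\log u$ and $E(\log V)=\Psi(1+\kappa)>0$, we have $E|t|\le\log R+2/R$. Thus $E|B|<\log R+4$.

Finally, $\eta\sin\eta\ge\pi/2$ on $[\pi/2,3\pi/4]$, and

$$1.65(\log R+4)<\pi R/2\qquad\text{for }R\ge6.6 .$$

The right side of (11) is therefore positive, which proves the crossing statement.

*Step 3: existence.* Let $\kappa\in[2/3,7/10]$. The phase $\Theta$ is below $3\pi$ for small $R$, and it increases strictly to infinity by Proposition 3.2(ii). So there is a unique $R_1(\kappa)$ with $\Theta=3\pi$, and it depends continuously on $\kappa$. At $\kappa=2/3$, Proposition 3.3 gives $\varrho<1$ at this point.

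At $\kappa=7/10$, we have $\eta=5\pi/7$. By (10), $\cos(\arg M)>0.7\sqrt3/2$, so $\arg M<0.92$. Then (7) gives $6.6<R_1<8.36$, and

$$R_1^{1.7}e^{R_1\cos\eta}>8.36^{1.7}\,e^{-0.6235\times8.36}>0.2 .$$

By (9), $\varrho>1$. Hence $\varrho=1$ and $\Theta=3\pi$ at some intermediate value of $\kappa$. ∎

### 3.3 Proof of Theorem 3.1

The case $\mathcal E_1'(w)=e^w$ is clear. For $0<\kappa<1$, we use the standard asymptotic formula

$$\mathcal E_\kappa'(w)=\frac1{\Gamma(1-\kappa)\,w^2}+O(|w|^{-3}),\qquad\operatorname{Re}w\le0,\quad w\to\infty.\tag{12}$$

It holds locally uniformly in $\kappa$. Indeed, for $\operatorname{Re}w\le0$, the contour in (5) can be replaced by an arc of the unit circle and the rays $\arg s=\pm\vartheta$, where $\pi/2<\vartheta<\pi$ and $\kappa\vartheta<\pi/2$. Then (12) follows by inserting

$$\frac1{s^\kappa-w}=-\frac1w-\frac{s^\kappa}{w^2}+\frac{s^{2\kappa}}{w^2(s^\kappa-w)} .$$

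Let $n(\kappa)$ be the number of zeros with negative real part, counted with multiplicity. By (12), the zeros in the closed left half-plane stay bounded, locally uniformly in $\kappa$. Thus $n$ is finite, and it is constant near every $\kappa$ for which there is no imaginary zero.

Suppose first that $\kappa\le1/2$. Differentiating the identity $\mathcal E_\kappa(w)+\mathcal E_\kappa(-w)=2\mathcal E_{2\kappa}(w^2)$ gives

$$\operatorname{Im}\mathcal E_\kappa'(iy)=2y\,\mathcal E_{2\kappa}'(-y^2)>0,\qquad y>0 .$$

By (12), the argument of $\mathcal E_\kappa'$ therefore increases by $2\pi$ in total along the imaginary axis. Its change along a large left semicircle tends to $-2\pi$. The argument principle gives $n(\kappa)=0$. By Proposition 3.3, $n$ then vanishes on $(0,2/3]$ and in a neighbourhood of $2/3$.

Now let $\kappa_0>2/3$ be a value with an imaginary zero. By Proposition 3.4, $n(\kappa)=n(\kappa_0)$ for $\kappa$ slightly below $\kappa_0$, and $n(\kappa)>n(\kappa_0)$ for $\kappa$ slightly above it. Hence $n$ is nondecreasing and left-continuous on $(0,1)$. The same proposition shows that it has a jump in $(2/3,7/10)$.

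The number $\kappa_*=\max\{\kappa\in(0,1):n(\kappa)=0\}$ therefore has the stated properties. The assertion about random sums follows from Theorem 2.4. ∎

## 4 Related problems

### 4.1 Recovering the summands from one random sum

Say that a count $N$ is *identifying* if the law of $W_1+\dots+W_N$ determines the common law of the $W_j$, among all i.i.d. real sequences independent of $N$.

**Proposition 4.1.** *Let $N$ have generating function $G$, with $P(N\ge1)>0$ and $E(\sqrt N)<\infty$. Then $N$ is identifying if and only if $G'$ has no zero in the open unit disc.*

*Proof.* Necessity is Proposition 2.2. For sufficiency, let $G(\chi_1)=G(\chi_2)$.

Suppose that one of the summand laws is a point mass at $a$, where we may assume $a\ge0$. The random sum is then nonnegative, so the other summand law is carried by $[0,\infty)$. Laplace transforms and the strict monotonicity of $G$ on $[0,1]$ show that the two laws agree.

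Otherwise, $|\chi_j(\xi)|\le e^{-c\xi^2}$ near $0$. The function

$$D=E\Big(\sum_{k=0}^{N-1}\chi_1^k\chi_2^{N-1-k}\Big)$$

satisfies $(\chi_1-\chi_2)D=0$. It is a positive combination of characteristic functions, and the series is absolutely integrable near $0$ because $E(\sqrt N)<\infty$. As in Step 2 of Proposition 2.3, $\int KD>0$. Hence $\chi_1=\chi_2$ at some small $\xi>0$.

Local injectivity of $G$ extends the equality to $(0,\xi_0)$, where $\xi_0\le\infty$ is the first positive point at which $|\chi_1|$ or $|\chi_2|$ equals $1$. If $\xi_0$ is finite, both have modulus one there. The relation $\chi_j(\xi+\xi_0)=\chi_j(\xi_0)\chi_j(\xi)$ then completes the proof. ∎

**Corollary 4.2.** *The count $\mathrm{FP}(\nu,\kappa)$ is identifying for every $\nu>0$ if $\kappa\le\kappa_*$ or $\kappa=1$. If $\kappa_*<\kappa<1$, it is identifying exactly when*

$$\nu\le\nu_*(\kappa):=\min\Big\{\frac{|z|^2}{2\operatorname{Re}z}:\ z\in\mathbb H,\ \mathcal E_\kappa'(-z)=0\Big\}\in(0,\infty).$$

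*Proof.* The map $w\mapsto\nu(1-w)$ sends the open unit disc onto $\{z:|z|^2<2\nu\operatorname{Re}z\}$. Apply Proposition 4.1 and Theorem 3.1. The minimum is over a finite set by (12). ∎

For $\kappa_*<\kappa<1$ and $\nu>\nu_*(\kappa)$, no estimator based on independent copies of the FP sum can be consistent for all summand laws. This is so even if $\nu$ and $\kappa$ are known and the summands have all moments.

### 4.2 Conway-Maxwell-Poisson counts

Oliveira et al. (2021) also considered counts with generating function $H(\lambda w,\eta)/H(\lambda,\eta)$, where $H(x,\eta)=\sum_{j\ge0}x^j/(j!)^\eta$ and $\lambda,\eta>0$. For centered summands of finite variance, they found a normal limit as $\lambda\to\infty$, as in the Poisson case. Identifiability distinguishes the two cases.

By Proposition 4.1, such a count is identifying exactly when $\lambda\le\lambda_*(\eta)$, where $\lambda_*(\eta)$ is the smallest modulus of a zero of $\partial_xH(x,\eta)$. For Poisson counts, $\lambda_*(1)=\infty$. In general $\partial_xH$ is entire of order $1/\eta$, so Hadamard's theorem gives $\lambda_*(\eta)<\infty$ whenever $1/\eta$ is not an integer. For example, $H(-x^2/4,2)$ is the Bessel function $J_0(x)$. Hence $\lambda_*(2)=j_{1,1}^2/4\approx3.67$, where $j_{1,1}$ is the first positive zero of $J_1$.
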